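\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\aav}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A hyperplane section yields the free energy of the Fermi-Bose machine under replica symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xie, Wang and Huang obtained the free energy of a contrastive learning model, the single-neuron Fermi-Bose machine, from the replica trick and the replica symmetry ansatz. We prove their formula and their saddle-point equations from the ansatz alone, understood as convergence of the three order parameters up to the global sign of the weights. The proof applies at any positive temperature, data density, noise and weight decay at which the ansatz holds, and it uses no convexity of the loss. Integration by parts gives the saddle-point equations. The entropy is read off from the density at zero of one random projection of the weights. We also verify the ansatz for weak input noise and weight decay below an explicit threshold, and we exhibit parameters at which the formula is false, so the ansatz cannot be dropped.
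\end{abstract}

\maketitle

\section{Introduction}
The Fermi-Bose machine (FBM) of Xie, Wang and Huang~\cite{XWH} is trained on pairs of inputs. It draws two representations together when their labels agree and pushes them toward a target distance when the labels differ. The main theoretical result of Ref.~\cite{XWH}, Eqs.~(4) and (5) there, gives the free energy and order parameters of one neuron trained on a Gaussian mixture, assuming replica symmetry (RS). The predictions for generalization and robustness rest on it. Its derivation continues the number of replicas to zero and exchanges two limits, so it is not a proof even if RS is granted.

We know of no earlier proof for this model, whose loss is non-convex and couples two inputs. The closest rigorous results concern losses of a single input. For convex losses, formulas of Gardner's type~\cite{Gardner} were proved by Shcherbina and Tirozzi and by Talagrand~\cite{ST,Talagrand}, using cavity estimates for both patterns and weights. Camilli and coauthors recently treated all densities and Gaussian mixtures by interpolation and Ghirlanda-Guerra identities~\cite{CCM,CCGM}. In those models convexity implies RS. For non-convex losses, there is a zero-temperature RS formula under a stability condition~\cite{Vilucchio}, and there are variational formulas for perceptrons that allow replica symmetry breaking~\cite{OpenAI,CM}.

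Here we give a short proof of the result of Ref.~\cite{XWH} under its own assumption of RS, which we formulate as a property of the Boltzmann measure. The key observation is that a machine with $N+1$ weights, restricted to a suitable hyperplane, is a machine with $N$ weights. The cost of removing a weight is therefore the logarithm of a one-dimensional marginal density at zero. Under RS this marginal is Gaussian, and the logarithm produces Gardner's entropy. We need no expansion of the loss in a cavity weight, no concentration of conjugate order parameters, no interpolation, and no uniqueness of the saddle point.

Several ingredients are classical. The cavity method for the perceptron is due to M\'ezard~\cite{Mezard}, and summing increments in $N$ is the scheme of Aizenman, Sims and Starr~\cite{ASS}. The Gaussian law of random projections goes back to Sudakov and to Diaconis and Freedman~\cite{Sudakov,DF}; Wee and Tatikonda treat non-zero overlap~\cite{WT}. Viewing a section as a marginal density is standard in convex geometry~\cite{Hensley}. We prove the forms of these facts that we use.

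\section{Machine setting}
Fix $\alpha,\beta,\lambda_w,\Delta>0$, $\rho\in[0,1]$ and $m,d_F\in\R$, and write $\kappa=\beta\lambda_w$. The data consist of $P=\lfloor\alpha N\rfloor$ independent pairs. A pair has labels $y=(y_1,y_2)\in\{\pm1\}^2$, where $y_1$ is uniform and $y_2=y_1$ with probability $\rho$. Its two inputs are the rows of
\begin{equation}\label{data}
X=\frac{m}{N}\,y\id^{\mathrm T}+\frac{\Delta}{\sqrt N}\,G,
\end{equation}
where $\id\in\R^N$ is the all-one vector and $G$ is an independent $2\times N$ standard Gaussian matrix. For $z\in\R^2$ put $D=\tanh z_1-\tanh z_2$. The loss of a pair is
\begin{equation}
\cH_y(z)=\begin{cases}\frac12D^2,&y_1=y_2\quad\text{(boson pair)},\\[2pt]
\frac12\varphi(d_F-D^2),&y_1\ne y_2\quad\text{(fermion pair)},\end{cases}
\end{equation}
with $\varphi(x)=\frac12(x+\sqrt{x^2+0.01})$ as in Ref.~\cite{XWH}. The total loss and the partition function are
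\begin{equation}
\cL(w)=\sum_{\mu=1}^P\cH_{y^\mu}(X^\mu w)+\frac{\lambda_w}{2}|w|^2,\qquad
Z_N=\int_{\R^N}e^{-\beta\cL(w)}\,dw.
\end{equation}
We usually omit the subscript of $\cH$. This function is non-negative, and it is even in $z$ and in $y$ separately. All its derivatives are bounded. Let $K=K(d_F)$ bound $\cH$ and the norms of its first three derivatives.

We write $\av{\cdot}$ for the average over independent samples $w,w',\dots$ from the Boltzmann measure $e^{-\beta\cL}dw/Z_N$, and $\E$ for the average over all other randomness. The order parameters are
\begin{equation}
M_w=\frac{\id\cdot w}{N},\qquad q_w=\frac{|w|^2}{N},\qquad Q_{ww'}=\frac{w\cdot w'}{N}.
\end{equation}
Since $\cL(-w)=\cL(w)$, a non-zero limit for $M_w$ requires a choice of sign. Let $S\subset\R^N$ be a measurable set, possibly depending on the data, that contains exactly one of $w$ and $-w$ for almost every $w$. An example is $\{M_w>0\}$. Let $\av{\cdot}_+$ be the Boltzmann average conditioned on $S$. It agrees with $\av{\cdot}$ on functions that are even in each sample. We state the ansatz as follows.
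\begin{quote}
\textbf{(RS)} There are constants $M,q,Q$ and a choice of $S$ for each $N$ such that, for independent samples $w,w'$ from $\av{\cdot}_+$, we have $(M_w,q_w,Q_{ww'})\to(M,q,Q)$ in probability over the data and the samples.
\end{quote}
This is the usual probabilistic meaning of replica symmetry. If the convergence holds without conditioning, it holds for every $S$, because $S$ has mass $1/2$.

\section{Results}
\subsection{Replica symmetry determines the free energy and the performance}
Put $V=q-Q$ and $r=Q-M^2$. For independent standard Gaussian vectors $u,v\in\R^2$ define
\begin{equation}\label{site}
\omega=mMy+\Delta\sqrt Q\,v,\qquad z=\omega+\Delta\sqrt V\,u,\qquad
\aav{\bullet}=\frac{\E_u[\bullet\,e^{-\beta\cH(z)}]}{\E_u\,e^{-\beta\cH(z)}}.
\end{equation}
With $A=2\hat q-\hat Q+\kappa$, the functional of Ref.~\cite{XWH} is
\begin{equation}\label{Phi}
\begin{gathered}
\Phi=\hat MM+\hat qq-\tfrac12\hat QQ+\Psi_S+\Psi_E,\\
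\Psi_S=\frac12\ln\frac{2\pi}{A}+\frac{\hat M^2-\hat Q}{2A},\qquad
\Psi_E=\alpha\,\E_{y,v}\ln\E_u\,e^{-\beta\cH(z)}.
\end{gathered}
\end{equation}
(We take $\Psi_S$ from the appendix of that paper. Its main text misprints $\beta\lambda_w$ as $2\beta\lambda_w$ in this term.) The saddle-point equations of $\Phi$ are
\begin{equation}\label{hats}
\begin{gathered}
\hat M=\alpha\beta m\,\E\,y\cdot\aav{\nabla\cH},\qquad
\hat Q=-\alpha\beta^2\Delta^2\,\E|\aav{\nabla\cH}|^2,\\
\hat q=\tfrac12\alpha\beta\Delta^2\,\E\aav{\nabla^2\cH-\beta|\nabla\cH|^2},
\end{gathered}
\end{equation}
where $\nabla^2$ is the Laplacian, together with
\begin{equation}\label{SDE}
M=-\frac{\hat M}{A},\qquad Q=\frac{\hat M^2-\hat Q}{A^2},\qquad q=Q+\frac1A.
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(RS)} at the given parameters. Then $M^2\le Q<q$, and the following hold.

{\rm(i)} If $\hat M,\hat q,\hat Q$ are defined by Eq.~\eqref{hats}, then Eq.~\eqref{SDE} is satisfied.

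{\rm(ii)} $N^{-1}\ln Z_N$ converges in $L^2$ to the value of $\Phi$ at this saddle point, which is
\begin{equation}\label{value}
\Phi=\frac12\ln(2\pi V)+\frac{r}{2V}+\frac{1-\kappa q}{2}+\Psi_E.
\end{equation}

{\rm(iii)} Averaged with $\E\av{\cdot}_+$, the test loss, the fermion-pair distance, and the accuracy under the $\ell_2$ gradient attack of norm $\epsilon/\sqrt N$ converge respectively to
\begin{equation}\label{obs}
\begin{aligned}
\epsilon_g(M,q)&=\E\,\cH_y(mMy+\Delta\sqrt q\,u),\\
D_F^2&=\E\left[\tanh(mM+\Delta\sqrt q\,u_1)-\tanh(-mM+\Delta\sqrt q\,u_2)\right]^2,\\
\mathrm{ACC}_{adv}&=\frac12\left[1+\operatorname{erf}\left(\frac{mM-\epsilon\sqrt q}{\Delta\sqrt{2q}}\right)\right].
\end{aligned}
\end{equation}
The case $\epsilon=0$ is the standard accuracy.
\end{theorem}

The proof is in Appendix~\ref{appA}. It rests on an exact identity. Let $\theta$ be a uniformly random unit vector orthogonal to $\id$, independent of the data. Let $p_N$ be the density of $\theta\cdot w$ under the Boltzmann measure with $N$ weights. Then
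\begin{equation}\label{increment}
\begin{aligned}
\E\ln Z_{N+1}-\E\ln Z_N={}&-\E\ln p_{N+1}(0)+\frac N2\ln\Big(1+\frac1N\Big)\\
&+\E\ln\Big\langle e^{-\kappa q_w/2-\beta\sum_{j=1}^{k_N}\cH(\tilde X^jw)}\Big\rangle,
\end{aligned}
\end{equation}
where the bracket refers to $N$ weights and the $\tilde X^j$ are $k_N=\lfloor\alpha(N+1)\rfloor-\lfloor\alpha N\rfloor$ fresh pairs. Under (RS), we show that $p_N(0)$ converges in law to the value at zero of a Gaussian density with variance $V$ and random mean distributed as $\mathcal N(0,r)$. This gives the first two terms of Eq.~\eqref{value}. The rest of Eq.~\eqref{increment} gives the other two.

\subsection{Replica symmetry holds at weak noise but cannot be dropped}
The next two statements describe the scope of Theorem~\ref{main} and are not used in its proof. The first gives a regime in which the machine learns and the theorem is unconditional.

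\begin{proposition}\label{holds}
Fix all parameters except $\Delta$, with $\lambda_w<4\alpha(1-\rho)m^2\varphi'(d_F)$. For all sufficiently small $\Delta>0$, {\rm(RS)} holds with $S=\{M_w>0\}$ and $M>0$.
\end{proposition}

The second shows that no proof can establish the formula at all parameters, whichever saddle point is selected.

\begin{proposition}\label{fails}
Fix $\beta=1$, $\rho>0$, $m$ and $d_F$. Take $\alpha$ sufficiently large, $\Delta=\alpha(1+|m|)$, and then $\lambda_w$ sufficiently small. Then no solution of Eqs.~\eqref{hats} and \eqref{SDE} with $0\le Q<q$ has $\Phi$ equal to a limit point of $N^{-1}\E\ln Z_N$.
\end{proposition}

These are proved in Appendices~\ref{appB} and~\ref{appC}.

\section{Concluding remarks}
Under RS, the energy and the entropy of the FBM come from the same Gaussian projection. A new pair probes the weights along two random directions, and the removal of a weight probes them along one. The proof of Theorem~\ref{main}(i,ii) uses only the boundedness, smoothness and evenness of $\cH$, so it applies to other pair losses with these properties.

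We have not located the boundary of the RS phase. In particular, Proposition~\ref{holds} gives no numerical bound on $\Delta$, so it does not certify the parameters plotted in Ref.~\cite{XWH}. The zero-temperature scaling, the message-passing algorithm and the MNIST experiments of that paper are not addressed here.

\appendix
\section{Theoretical details of the proof of Theorem~\ref{main}}\label{appA}
\subsection{Gaussian projections}
The Boltzmann measure has density at most $e^{\beta KP}$ with respect to $\mathcal N(0,I/\kappa)$. Hence, for all data,
\begin{equation}\label{moment}
\big\langle e^{\kappa q_w/4}\big\rangle^N\le\big\langle e^{\kappa|w|^2/4}\big\rangle\le\big(\sqrt2\,e^{\alpha\beta K}\big)^N,
\end{equation}
and every moment of $q_w$ is bounded uniformly in $N$. Let $\Pi$ be the orthogonal projection onto $\id^\perp$.

\begin{lemma}\label{proj}
Assume {\rm(RS)}. Then $V,r\ge0$. Fix $d$ and $n$, let $w^1,\dots,w^n$ be samples from $\av{\cdot}_+$, and let $G$ be an independent $d\times N$ standard Gaussian matrix. Then, in law and with all moments bounded,
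\begin{equation}
\frac{1}{\sqrt N}\big(G\id,(Gw^a)_{a\le n}\big)\longrightarrow
\big(\xi,(M\xi+\sqrt r\,\eta+\sqrt V\,u^a)_{a\le n}\big),
\end{equation}
where $\xi,\eta,u^1,\dots,u^n$ are independent standard Gaussian vectors in $\R^d$.
\end{lemma}

\begin{proof}
The Gram matrix of the vectors $\Pi w^a/\sqrt N$ tends to a matrix with diagonal entries $V+r$ and all other entries $r$. Its eigenvalues $V$ and $V+nr$ are non-negative for every $n\ge2$, so $V,r\ge0$. Given the samples, the $d$ rows on the left are independent centered Gaussian vectors. Their covariance is the Gram matrix of $(\id,w^1,\dots,w^n)/\sqrt N$, which converges in probability to the covariance of a row on the right. The moments are bounded by Eq.~\eqref{moment}.
\end{proof}

We use the lemma through the following rule. Let $T$ and $F$ be continuous functions of these projections, of the order parameters of the samples, and of fresh labels. Suppose that $T$ has polynomial growth and that $F$ takes values in a compact interval on which a function $\Gamma$ is continuous. Then
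\begin{equation}\label{rule}
\E\big[\av{T}_+\Gamma(\av{F}_+)\big]\longrightarrow\E\big[(\E_uT)\,\Gamma(\E_uF)\big],
\end{equation}
where on the right all arguments are replaced by their limits. Indeed, for $\Gamma(x)=x^j$ the left side is the expectation of a single function of finitely many samples, and the lemma applies. The general case follows by approximating $\Gamma$ uniformly by polynomials. Taking $T=1$ shows that $\av{F}_+\to\E_uF$ in law.

For a fresh pair $X$, the limits of $X\id$ and $Xw$ are $my+\Delta\xi$ and the vector $z$ of Eq.~\eqref{site}, with $\sqrt Q\,v=M\xi+\sqrt r\,\eta$.

\subsection{Saddle-point equations}
Add one fresh pair $X$ to the data, and denote the new loss and average by $\cL_*$ and $\av{\cdot}_*$. For a polynomial vector field $b$, integration by parts in $w$ gives $\av{\operatorname{div}b}_*=\beta\av{b\cdot\nabla\cL_*}_*$. The $P+1$ pairs are exchangeable, so
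\begin{equation}\label{ward}
\frac1N\E\av{\operatorname{div}b}_*=\E\Big\langle\kappa\,\frac{b\cdot w}{N}+\beta\,\frac{P+1}{N}\,Xb\cdot\nabla\cH(Xw)\Big\rangle_*.
\end{equation}
Take in turn $b=w$, $b=M_w\id$ and $b=Q_{ww'}w'$. The divergences are $N$, $1$ and $q_{w'}$. In each case the integrand $T$ on the right is even in $w$ and in $w'$, and therefore
\[
\av{T}_*=\big\langle Te^{-\beta\cH(Xw)-\beta\cH(Xw')}\big\rangle_+\Big/\big\langle e^{-\beta\cH(Xw)}\big\rangle_+^2 .
\]
Equation~\eqref{rule}, with $\Gamma(x)=x^{-2}$ on $[e^{-\beta K},1]$, turns Eq.~\eqref{ward} into
\begin{equation}\label{three}
\begin{aligned}
1&=\kappa q+\alpha\beta\,\E\aav{z\cdot\nabla\cH},\\
0&=M\big[\kappa M+\alpha\beta\,\E\,(my+\Delta\xi)\cdot\aav{\nabla\cH}\big],\\
0&=Q\big[\kappa Q+\alpha\beta\,\E\,\aav{z}\cdot\aav{\nabla\cH}\big].
\end{aligned}
\end{equation}

To simplify these, let $g(\omega)=\ln\E_ue^{-\beta\cH(\omega+\Delta\sqrt Vu)}$. Then $\nabla g=-\beta\aav{\nabla\cH}$, and Eq.~\eqref{hats} reads
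\begin{equation}\label{hatg}
\hat M=-\alpha m\,\E\,y\cdot\nabla g,\qquad \hat Q=-\alpha\Delta^2\E|\nabla g|^2,\qquad A-\kappa=-\alpha\Delta^2\E\nabla^2g.
\end{equation}
Gaussian integration by parts, in $(\xi,\eta)$ for the first line and in $u$ for the second, gives
\[
\begin{gathered}
-\alpha\Delta\,\E\,\xi\cdot\nabla g=(A-\kappa)M,\qquad
-\alpha\,\E\,\omega\cdot\nabla g=M\hat M+(A-\kappa)Q,\\
\aav{z-\omega}=\Delta^2V\nabla g,\qquad
\alpha\beta\,\E\aav{(z-\omega)\cdot\nabla\cH}=2V\hat q.
\end{gathered}
\]
With $J=AQ+M\hat M+V\hat Q$, the three lines of Eq.~\eqref{three} are thus equivalent to
\begin{equation}\label{short}
1=AV+J,\qquad 0=M(AM+\hat M),\qquad 0=QJ.
\end{equation}
If $M=0$, the symmetry $y\to-y$ gives $\hat M=0$. If $Q=0$, then $M=0$ and $\omega=0$; since $g$ is even, $\hat Q=0$ and $J=0$. In all cases, therefore, $AM+\hat M=0$, $J=0$ and $AV=1$. In particular $V>0$, and
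\begin{equation}\label{solved}
\hat M=-\frac MV,\qquad \hat Q=-\frac r{V^2},\qquad 2\hat q=\frac1V-\kappa-\frac r{V^2}.
\end{equation}
These relations are equivalent to Eq.~\eqref{SDE}, which proves (i). Substituting them in Eq.~\eqref{Phi} gives Eq.~\eqref{value}.

\subsection{Density at the origin}
\begin{lemma}\label{dens}
Under {\rm(RS)}, $-\E\ln p_N(0)\to\frac12\ln(2\pi V)+\frac{r}{2V}$.
\end{lemma}

\begin{proof}
Write $p(t)=p_N(t)=Z_N^{-1}\int_{\theta^\perp}e^{-\beta\cL(w+t\theta)}dw$. This function is smooth and positive, and $p,p'$ have Gaussian tails. The second derivative of $\beta\cL$ along $\theta$ is at most
\[
C=\kappa+\beta K\sum_\mu|X^\mu\theta|^2.
\]
Since $\theta\perp\id$, the sum has the law of $\Delta^2\chi^2_{2P}/N$, so all moments of $C$ are bounded. Now $(\ln p)''$ equals the variance of $\beta\partial_t\cL$ minus the mean of $\beta\partial_t^2\cL$, both conditioned on $\theta\cdot w=t$. Hence $(\ln p)''\ge-C$, and with $\ell=p'/p$,
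\begin{equation}\label{tangent}
\ln p(t+s)\ge\ln p(t)+s\ell(t)-Cs^2/2.
\end{equation}
Exponentiating and integrating over $s$ gives $p\le\sqrt{C/2\pi}\,e^{-\ell^2/2C}$. Thus $p\le\sqrt C$ and $|p'|=p|\ell|\le C$.

Next put $s=-t$ in Eq.~\eqref{tangent} and integrate against $p(t)dt$. We have $\int tp'=-1$. Also $\int p\ln p\ge-\frac12\ln2\pi-\frac12\int t^2p$, because entropy relative to the standard Gaussian is non-negative. As $\frac12\ln2\pi<1$, we obtain
\[
-\tfrac12(C+1)\av{(\theta\cdot w)^2}\le\ln p(0)\le\tfrac12\ln C.
\]
The moments of $\theta\cdot w$ are bounded by Eq.~\eqref{moment}, so $\ln p(0)$ is bounded in $L^2$. It remains to find its limit in law.

Let $\gamma_\tau$ be the centered Gaussian density with variance $\tau$. It is even and $p$ is $C$-Lipschitz, so
\begin{equation}\label{smooth}
\big|p(0)-\av{\gamma_\tau(\theta\cdot w)}_+\big|=\Big|\int[p(0)-p(t)]\gamma_\tau(t)\,dt\Big|\le C\sqrt\tau .
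\end{equation}
Realize $\theta$ as $\Pi G^{\mathrm T}/|\Pi G^{\mathrm T}|$ with a standard Gaussian row $G$. Then $\theta\cdot w=(Gw-M_wG\id)/|\Pi G^{\mathrm T}|$, and $|\Pi G^{\mathrm T}|/\sqrt N\to1$ in probability. Since $\gamma_\tau$ is bounded and Lipschitz, we may replace the denominator by $\sqrt N$. Equation~\eqref{rule} then gives, in law,
\[
\av{\gamma_\tau(\theta\cdot w)}_+\longrightarrow\E_u\gamma_\tau(\sqrt r\,\eta+\sqrt V\,u)=\gamma_{V+\tau}(\sqrt r\,\eta).
\]
Letting $\tau\to0$ and using Eq.~\eqref{smooth}, we find $p(0)\to\gamma_V(\sqrt r\,\eta)$ in law. Finally, $-\E\ln\gamma_V(\sqrt r\,\eta)=\frac12\ln(2\pi V)+\frac r{2V}$.
\end{proof}

\subsection{Free energy}
We first prove Eq.~\eqref{increment}. In the machine with $N+1$ weights, $Z_{N+1}p_{N+1}(0)$ is the integral of $e^{-\beta\cL}$ over $\theta^\perp$. Fix $\theta$ and a linear isometry $U:\R^N\to\theta^\perp$ that sends $\id_N/\sqrt N$ to $\id_{N+1}/\sqrt{N+1}$. Parametrize the hyperplane by $\sqrt{1+1/N}\,Uw$ with $w\in\R^N$. Each pair $X$ then acts on $w$ through $\sqrt{1+1/N}\,XU$, which has exactly the law~\eqref{data} in dimension $N$. The Jacobian is $(1+1/N)^{N/2}$, and the weight-decay term of $\beta\cL$ becomes $\kappa|w|^2/2+\kappa q_w/2$. Separating the last $k_N$ pairs, we have the equality in law
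\[
Z_{N+1}\,p_{N+1}(0)\overset{d}{=}\Big(1+\frac1N\Big)^{N/2}Z_N\av{F},\qquad
F=e^{-\kappa q_w/2-\beta\sum_{j\le k_N}\cH(\tilde X^jw)}.
\]
Taking $\E\ln$ gives Eq.~\eqref{increment}.

The function $F$ is even and lies in $[0,1]$. For each of the at most two values of $k_N$, Eq.~\eqref{rule} shows that $\av F$ converges in law to $\exp[-\kappa q/2+\sum_{j\le k_N}g_j]$, where the $g_j$ are independent copies of $g(\omega)$. Moreover, $\ln\av F$ is uniformly bounded by Jensen's inequality and Eq.~\eqref{moment}. Together with Lemma~\ref{dens}, this gives
\[
\E\ln Z_{N+1}-\E\ln Z_N=\frac12\ln(2\pi V)+\frac r{2V}+\frac{1-\kappa q}2+\frac{k_N}{\alpha}\Psi_E+o(1).
\]
The $k_N$ have Ces\`aro mean $\alpha$, so summation over $N$ yields $N^{-1}\E\ln Z_N\to\Phi$. Replacing one pair changes $\ln Z_N$ by at most $\beta K$. The Efron-Stein inequality therefore gives $\Var\ln Z_N\le P\beta^2K^2$, which proves (ii).

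\subsection{Generalization and adversarial accuracy}
Given $w$, a test input $x$ with label $y_1$ has pre-activation $w\cdot x\sim\mathcal N(my_1M_w,\Delta^2q_w)$. Given their labels, the two inputs of a test pair are independent. The attack follows the gradient in $x$ of $\frac12[y_1-\tanh(w\cdot x)]^2$, which is a positive multiple of $-y_1w$. It therefore lowers the margin $y_1w\cdot x$ by $\epsilon\sqrt{q_w}$. So for fixed $w$ the three quantities are exactly those in Eq.~\eqref{obs}, with $(M_w,q_w)$ in place of $(M,q)$. They are bounded, and they are continuous at $(M,q)$ because $q>0$. This proves (iii) and completes the proof of Theorem~\ref{main}.\hfill$\square$

\section{Replica symmetry at weak noise}\label{appB}
We prove Proposition~\ref{holds}. The constants below do not depend on $N$ or on $\Delta\le1$.

\subsection{Local uniqueness of the saddle point}
At $\Delta=0$, with the label counts replaced by their asymptotic values, the loss is $\cL_0(w)=N\mathcal U(M_w)+\frac{\lambda_w}2|\Pi w|^2$, where
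\[
\mathcal U(M)=\frac{\alpha(1-\rho)}2\varphi(d_F-4\tanh^2mM)+\frac{\lambda_w}2M^2.
\]
For $M>0$ and $x=|m|M$,
\[
\frac{\mathcal U'(M)}M=\lambda_w-4\alpha(1-\rho)m^2\,\varphi'(d_F-4\tanh^2x)\,\frac{\tanh x}{x}\,\frac1{\cosh^2x}.
\]
The last three factors are positive and have negative derivatives. By the hypothesis on $\lambda_w$, the right side rises from a negative value to $\lambda_w$. So $\mathcal U$ has a unique minimizer $M_0>0$ on $[0,\infty)$, and $\mathcal U''(M_0)>0$.

In the unknowns $(M,V,r)$, the saddle-point equations are $AM+\hat M=0$, $AV=1$ and $r+\hat QV^2=0$. They are smooth in $(M,V,r,\Delta)$ near $(M_0,1/\kappa,0,0)$. At $\Delta=0$ they reduce to $\beta\mathcal U'(M)=0$, $\kappa V=1$ and $r=0$, with invertible Jacobian. Also $\hat q,\hat Q=O(\Delta^2)$ uniformly, so every solution has $(V,r)=(1/\kappa,0)+O(\Delta^2)$. By the implicit function theorem, there is $\delta\in(0,M_0)$ such that, for small $\Delta$, at most one solution has $|M-M_0|\le\delta$. Decrease $\delta$ so that $\min(\mathcal U'',\lambda_w)\ge2c_0>0$ on this interval.

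\subsection{A convex well}
Stack the pairs into $2P\times N$ matrices $X=X_0+\Delta G/\sqrt N$. Call the data good if $\|G\|\le(2+\sqrt{2\alpha})\sqrt N$ and each of the four label counts is within $N^{2/3}$ of its mean. This event has probability tending to one. By Eq.~\eqref{moment}, we can fix $R>M_0^2+1/\kappa$ such that the ball $\{q_w\le R\}$ has Boltzmann mass $1-o(1)$ for all data. For good data and $w$ in this ball,
\begin{equation}\label{close}
N^{-1}|\cL-\cL_0|+\|\Hess\cL-\Hess\cL_0\|\le c\Delta+o(1).
\end{equation}
To see this, note that $\|X_0\|\le c$, $\|X-X_0\|\le c\Delta$ and $N^{-1}\sum_\mu|(X^\mu-X_0^\mu)w|\le c\Delta$. The last bound controls the first term. In $\sum_\mu(X^\mu)^{\mathrm T}\Hess\cH(X^\mu w)X^\mu$, the first two bounds let us replace the outer factors by $X_0^\mu$ at cost $c\Delta$. Since $\|X_0^\mu\|^2\le c/N$, the last bound then lets us replace the argument. The label counts contribute $o(1)$.

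Let $W=\{q_w\le R,\ |M_w-M_0|\le\delta\}$, a convex subset of $S$. Under the probability measure proportional to $e^{-\beta\cL_0}$ on $S$, the set $W$ has mass $1-o(1)$, while $\{|M_w-M_0|>\delta\}$ has mass at most $e^{-c_1N}$ for some $c_1>0$ and large $N$. For small $\Delta$ and good data, Eq.~\eqref{close} therefore shows that $W$ has mass $1-o(1)$ under $\av{\cdot}_+$ and that $\Hess\cL\ge c_0I$ on $W$.

\subsection{Concentration of the order parameters}
The Brascamp-Lieb inequality~\cite{BL} implies that a probability density $e^{-H}$ on a convex set, with $\Hess H\ge aI$ and $a>0$, satisfies $\Var f\le a^{-1}\E|\nabla f|^2$. Let $O$ be one of $M_w,q_w,Q_{ww'}$, and let $\bar O$ be its Boltzmann mean conditioned on $W\times W$. There $|\nabla O|\le c/\sqrt N$, so for good data the conditional variance of $O$ is at most $c/N$.

Consider two good data sets, with noise matrices $G,G'$ and losses $\cL,\cL'$, whose labels differ in $j$ pairs. We have $\nabla\cL=\lambda_ww+X^{\mathrm T}(\nabla\cH(X^\mu w))_\mu$ and $\|X-X'\|\le c(\|G-G'\|+\sqrt j)/\sqrt N$. Hence $|\nabla(\cL-\cL')|\le c(\|G-G'\|+\sqrt j)$ on $W$. Along $(1-t)\cL+t\cL'$, the derivative of $\bar O$ is $\beta$ times the covariance of $O$ with $(\cL-\cL')(w)+(\cL-\cL')(w')$. The Cauchy-Schwarz and Brascamp-Lieb inequalities give
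\begin{equation}\label{lip}
|\bar O-\bar O'|\le c\big(\|G-G'\|+\sqrt j\big)/\sqrt N.
\end{equation}
For fixed good labels, extend $\bar O$ to all $G$ with the same Lipschitz constant. By the Gaussian Poincar\'e inequality it concentrates about a number depending only on the labels. After a permutation of the pairs, any two good label lists differ in at most $cN^{2/3}$ places. By Eq.~\eqref{lip}, these numbers agree up to $o(1)$.

Thus the order parameters concentrate about a bounded deterministic sequence. The first two subsections of Appendix~\ref{appA} never compare different values of $N$, so they apply along any subsequence on which this sequence converges. Every limit point therefore solves the saddle-point equations, with $|M-M_0|\le\delta$. Such a solution is unique, so the whole sequence converges and (RS) holds.\hfill$\square$

\section{Failure of the formula without replica symmetry}\label{appC}
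We prove Proposition~\ref{fails}. Here $\beta=1$, $\kappa=\lambda_w$, $\alpha\ge2$ and $\Delta=\alpha(1+|m|)$. The positive constants $c,c'$ depend only on $\rho$ and $d_F$.

\subsection{Upper bound on the partition function}
Let $h=\lim_{q\to\infty}\epsilon_g(0,q)\in[0,K]$. If $M^2\le q$, shifting $\Delta\sqrt q\,u$ by $mMy$ changes its law by at most $|m|/\Delta\le1/\alpha$ in total variation. So there is $q_0$, independent of $\kappa$, such that
\begin{equation}\label{flat}
|\epsilon_g(M,q)-h|\le c/\alpha\qquad\text{for }q\ge q_0,\ M^2\le q.
\end{equation}

We use two standard facts about empirical processes~\cite{vdVW}. First, for every probability measure $\nu$ and $\tau\in(0,1)$, the functions $x\mapsto\tanh(w\cdot x)$ on $\R^N$ can be covered by $(c/\tau)^{cN}$ balls of radius $\tau$ in $L^2(\nu)$ (Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7 there). Second, over a uniformly bounded class with such covering numbers, a centered sum of $P$ independent, identically distributed terms has expected absolute supremum at most $c\sqrt{PN}$ (Theorem 2.14.1). The pair loss is a Lipschitz function of two values of $\tanh$, so
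\[
\E\sup_w\Big|\sum_\mu\cH(X^\mu w)-P\epsilon_g(M_w,q_w)\Big|\le cN\sqrt\alpha.
\]
Under $\mathcal N(0,I/\kappa)$, the ball $\{q_w\le q_0\}$ has mass at most $(e\kappa q_0)^{N/2}$, which is below $e^{-\alpha KN}$ for small $\kappa$. For such $\kappa$, every limit point $s$ of $N^{-1}\E\ln Z_N-\frac12\ln(2\pi/\kappa)$ thus satisfies
\begin{equation}\label{truth}
-\alpha K\le s\le-\alpha h+c\sqrt\alpha .
\end{equation}

\subsection{Lower bound on the saddle-point values}
Fix $\alpha$. Suppose that along a sequence $\kappa\to0$ there are solutions with $0\le Q<q$ for which $s=\Phi-\frac12\ln(2\pi/\kappa)$ satisfies Eq.~\eqref{truth}. Every solution satisfies Eq.~\eqref{solved}, and hence $r\ge0$ and Eqs.~\eqref{three} and \eqref{value}. Thus
\[
s=\frac12\ln(\kappa V)+\frac r{2V}+\frac{1-\kappa q}2+\Psi_E .
\]
We have $r/V=-\hat QV\le\alpha\Delta^2K^2V$ and $\Psi_E\le0$. If $V$ stayed bounded along a subsequence, $s$ would tend to $-\infty$. So $V\to\infty$ and $q\to\infty$. Since $|z\cdot\nabla\cH|\le c\sum_i|z_i|/\cosh^2z_i$, the first line of Eq.~\eqref{three} gives
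\[
|1-\kappa q|\le\alpha e^K\,\E|z\cdot\nabla\cH|\to0.
\]
By Eq.~\eqref{hatg} and the Cauchy-Schwarz inequality, $M^2=V^2\hat M^2\le2\alpha m^2r/\Delta^2\le r$. Hence $r\ge Q/2$. With $x=V/q\in(0,1]$, we obtain for small $\kappa$
\begin{equation}\label{lower}
s\ge\frac12\ln x+\frac{1-x}{4x}+\Psi_E-1\ge\frac1{8x}+\Psi_E-c.
\end{equation}

On $[0,1]$, the second derivative of $t\mapsto\ln\E_ue^{-t\cH}$ is at least $e^{-K}\Var_u\cH$. Together with Eq.~\eqref{flat}, this gives
\[
\Psi_E\ge-\alpha h-c+c'\alpha\,\E\Var_u\cH.
\]
Consider the event that the pair is a boson pair and $|\omega_1|\le\Delta\sqrt V$. Its probability is at least $c'\sqrt x$, because $|mM|\le\Delta\sqrt Q$ and $Q\le q$. Given any such $(y,\omega)$, each of the events $z_1\ge\Delta\sqrt V$ and $z_1\le-\Delta\sqrt V$ has probability at least $c'$. Independently, $z_2$ lies beyond $\Delta\sqrt V$ in absolute value, on the side of $\omega_2$, with probability at least $c'$. For large $V$, each of $\cH\le\frac12$ and $\cH\ge\frac32$ therefore has probability at least $c'$. Hence $\E\Var_u\cH\ge c'\sqrt x$, and Eq.~\eqref{lower} becomes
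\[
s\ge-\alpha h-c+\frac1{8x}+c'\alpha\sqrt x\ge-\alpha h-c+\min\big(\tfrac18,c'\big)\,\alpha^{2/3}.
\]
The last step distinguishes $x\le\alpha^{-2/3}$ from $x>\alpha^{-2/3}$. For large $\alpha$ this contradicts Eq.~\eqref{truth}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{XWH} M. Xie, Y. Wang, and H. Huang, Fermi-Bose Machine achieves both generalization and adversarial robustness, arXiv:2404.13631 (2024).
\bibitem{Gardner} E. Gardner, The space of interactions in neural network models, J. Phys. A \textbf{21}, 257 (1988).
\bibitem{ST} M. Shcherbina and B. Tirozzi, Rigorous solution of the Gardner problem, Commun. Math. Phys. \textbf{234}, 383 (2003).
\bibitem{Talagrand} M. Talagrand, \textit{Mean Field Models for Spin Glasses}, Vol.~I (Springer, 2011), Chap.~3.
\bibitem{CCM} F. Camilli, P. Contucci, and E. Mingione, The replica-symmetric formula for the Shcherbina-Tirozzi model, arXiv:2612.04291 (2026).
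\bibitem{CCGM} F. Camilli, P. Contucci, F. Gerace, and E. Mingione, Free energy of single-layer neural networks: General bounds beyond convexity and an exact Gaussian-mixture formula, arXiv:2612.04281 (2026).
\bibitem{Vilucchio} M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala, Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula, arXiv:2502.20003 (2025).
\bibitem{OpenAI} OpenAI, The free energy of the spherical random perceptron, preprint, github.com/openai/math (2026).
\bibitem{CM} H.-B. Chen and J.-C. Mourrat, On Hamilton-Jacobi equations and perceptron models, arXiv:2611.20870 (2026).
\bibitem{Mezard} M. M\'ezard, The space of interactions in neural networks: Gardner's computation with the cavity method, J. Phys. A \textbf{22}, 2181 (1989).
\bibitem{ASS} M. Aizenman, R. Sims, and S. L. Starr, Extended variational principle for the Sherrington-Kirkpatrick spin-glass model, Phys. Rev. B \textbf{68}, 214403 (2003).
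\bibitem{Sudakov} V. N. Sudakov, Typical distributions of linear functionals in finite-dimensional spaces of high dimension, Soviet Math. Dokl. \textbf{19}, 1578 (1978).
\bibitem{DF} P. Diaconis and D. Freedman, Asymptotics of graphical projection pursuit, Ann. Statist. \textbf{12}, 793 (1984).
\bibitem{WT} T. L. H. Wee and S. Tatikonda, Random projections beyond zero overlap, arXiv:2312.01248 (2023).
\bibitem{Hensley} D. Hensley, Slicing convex bodies: bounds for slice area in terms of the body's covariance, Proc. Amer. Math. Soc. \textbf{79}, 619 (1980).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{vdVW} A. W. van der Vaart and J. A. Wellner, \textit{Weak Convergence and Empirical Processes} (Springer, 1996).
\end{thebibliography}

\end{document}
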